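# Finite-Dimensional Koopman Models of Hybrid Limit-Cycling Systems with Non-Invertible Resets: Sharp Thresholds for Existence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the existence of linear embeddings for hybrid limit-cycling systems extends when the reset map is not invertible. Executions can then merge, so we ask for a *complete* model: one that separates all states separated by some continuous Koopman eigenfunction. We consider $n$-dimensional $C^1$ systems with transversal guards and a globally attracting, exponentially stable hybrid limit cycle with $n_0$ zero Floquet multipliers. If $n\le3$ or $n_0\le1$, a complete linear model of dimension $2n+2$ exists. For every other pair $(n,n_0)$, we construct a $C^\infty$ system with no complete model of any finite dimension, even if the model may be a nonlinear flow. Among systems whose eigenfunctions separate all non-merging executions, the exact threshold is $n_0\le2$. Non-existence also occurs for a polynomial reset of degree five, with $n=7$.

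## I. Introduction

A hybrid dynamical system alternates between continuous motion and instantaneous resets. When it has a stable periodic orbit, Koopman eigenfunctions supply phase and amplitude coordinates in which the motion is linear. Katayama and Susuki [1] established this by gluing the modes into a manifold, the hybrifold [2], and applying the smooth theory of [3]. Their Corollary 1 concludes that the system embeds into a finite-dimensional linear system. The gluing requires the reset to be a diffeomorphism onto its image. We ask how much of the conclusion survives without this hypothesis.

The hypothesis excludes plastic impacts and deadbeat control, which make the Poincaré map lose rank. Burden, Revzen and Sastry [4] reduce such systems exactly when a sufficiently high iterate of that map has constant rank near the cycle, and approximately otherwise. The general finite-dimensionality results known to us concern invertible dynamics. Kvalheim and Arathoon [5] show that the basin of a stable periodic orbit of a flow has a continuous linear embedding exactly when it has continuous asymptotic phase. Teng, Liu and Sreenath [6] embed compact hybrid systems with diffeomorphic resets into continuous latent vector fields in dimension $2n+1$. For smooth flows, Cohen and Appleboim [7] argue that at most $n$ differentiable eigenfunctions generate the others.

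With a non-invertible reset, two executions can merge, and no linear model can tell them apart. The natural replacement for an embedding is a model that retains everything the eigenfunctions can distinguish. We call such a model complete.

Our first contribution is a lower bound: a $C^\infty$ system of dimension four can have no complete model of finite dimension, and so can a polynomial system of dimension seven. Our second contribution is a matching existence theorem. Together they give the following answer to the question of whether a complete linear model always exists, for the exponentially stable systems of Section II. Here $n_0$ is the number of zero Floquet multipliers.

| | $n_0\le1$ | $n_0=2$ | $n_0\ge3$ |
|---|---|---|---|
| All systems | yes | only for $n=3$ | no |
| Systems whose eigenfunctions separate all non-merging executions | yes | yes | no |

Several classical ideas enter the proofs. The contrast between two- and three-dimensional guards parallels results of Moore [8] and Hurewicz [9] on collapsing continua in the plane and in space, and our first example adapts Hurewicz's idea of raising dimension by such collapses. We also use Janos's linearization of injective contractions [10], the invariant foliation of a non-invertible map [11], and the Hénon horseshoe [12]. The last step of the existence proof adapts the embedding of a cross-section used for flows in [5].

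Section II specifies the systems, and Section III constructs eigenfunctions from the Poincaré map. Section IV states the thresholds, Section V describes the examples, and Section VI concludes. All proofs are in the Appendix.

## II. Hybrid Limit-Cycling Systems

We use the notation $H=(J,M,F,G,R)$ of [1]:

- The modes $j\in J$ are finite in number and are visited cyclically.
- $M$ is a disjoint union of $n$-dimensional manifolds with boundary $M^{(j)}$, where $n\ge2$.
- $F$ is a $C^1$ vector field on $M$.
- The guard $G$ is a disjoint union of open sets $G^{(j)}\subset\partial M^{(j)}$.
- The reset $R$ is $C^1$ and maps $G^{(j)}$ into $\partial M^{(j+1)}$.

An execution follows $F$ and jumps by $R$ on reaching $G$. It is right-continuous, and the execution from $z\in G$ is that from $R(z)$. We write $\varphi_t(x)$ for the state at time $t\ge0$.

**Assumption 1.** $F$ points strictly outward on $G$ and strictly inward on $R(G)$. The closures of $G$ and $R(G)$ are disjoint. Every integral curve in $M^{(j)}$ reaches $G^{(j)}$.

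These are Assumptions 1–4 of [1], without the requirement that $R$ be a diffeomorphism onto its image.

Put $\Sigma=G^{(1)}$ and $d=n-1$. Let $\sigma(x)$ and $h(x)$ be the time and the point at which the execution from $x$ first arrives at $\Sigma$, with $\sigma=0$ and $h=\mathrm{id}$ on $\Sigma$. Transversality makes both maps $C^1$ [1], [4]. The Poincaré map and the return time on $\Sigma$ are $P=h\circ R$ and $T=\sigma\circ R$.

**Assumption 2.** $P$ has a fixed point $x^*$ that attracts every point of $\Sigma$, and all eigenvalues of $\mathrm DP(x^*)$ have modulus less than one.

We set $\tau=T(x^*)$ and $\omega=2\pi/\tau$. The number $n_0\in\{0,\dots,n-1\}$ is the algebraic multiplicity of the eigenvalue $0$ of $\mathrm DP(x^*)$.

## III. Construction of Linear Models

As in [1], $\tilde C^0(M)$ is the space of continuous $f:M\to\mathbb C$ with $f\circ R=f$ on $G$, and $U_tf=f\circ\varphi_t$. An *eigenfunction* always means a nonzero $\phi\in\tilde C^0(M)$ with $U_t\phi=e^{\lambda t}\phi$ for some $\lambda$ and all $t\ge0$.

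**Definition 1.** A *model* of dimension $m$ is a map $E:M\to\mathbb R^m$ with components in $\tilde C^0(M)$, together with a continuous flow $(\Phi_t)_{t\in\mathbb R}$ on $\mathbb R^m$, such that
$$E\circ\varphi_t=\Phi_t\circ E,\qquad t\ge0 .$$
It is *linear* if $\Phi_t=e^{At}$. It is *complete* if it separates every pair of states that is separated by some eigenfunction.

Two states $x,y$ *merge* if $\varphi_t(x)=\varphi_t(y)$ for some $t>0$. Since $\Phi_t$ is injective, every model takes equal values on merging states.

**Definition 2.** $H$ is *separated* if its eigenfunctions separate every pair of states that do not merge.

For a separated system, a complete model is one that is injective up to merging. If $R$ is a diffeomorphism onto its image, then $n_0=0$ and $H$ is separated, by Lemmas 1 and 3 below. A complete linear model is then an injective linear representation of the hybrifold, as in [1, Corollary 1].

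To construct eigenfunctions, define
$$\vartheta=\sum_{k\ge0}(T\circ P^k-\tau)\ \text{ on }\Sigma,\qquad \theta=\sigma+\vartheta\circ h\ \text{ on }M .$$
The series converges locally uniformly by Assumption 2. Along an execution, $\theta$ decreases at unit rate and $h$ is constant until $\Sigma$ is reached. For $z\in\Sigma$ we have $\theta(R(z))=\theta(z)+\tau$ and $h(R(z))=P(z)$. Let
$$\mathcal E=\{g\in C(\Sigma,\mathbb R): g\circ P=g/2\}.$$
It follows that
$$\phi_{\mathrm i\omega}=e^{-\mathrm i\omega\theta},\qquad \hat g=2^{\theta/\tau}\,(g\circ h)\quad(0\ne g\in\mathcal E) \tag{1}$$
are eigenfunctions, with eigenvalues $\mathrm i\omega$ and $-\ln2/\tau$. The next lemma shows that no others are needed.

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

*(a) Suppose $\mathcal G\subset\mathcal E$ separates every pair in $\Sigma$ that $\mathcal E$ separates. Then $\phi_{\mathrm i\omega}$ and the functions $\hat g$, $g\in\mathcal G$, separate every pair of states that is separated by some model.*

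*(b) $H$ is separated if and only if $\mathcal E$ separates all $p,p'\in\Sigma$ such that $P^kp\ne P^kp'$ for every $k\ge0$.*

## IV. Thresholds for Existence

**Theorem 1.** *Let $H$ satisfy Assumptions 1 and 2, and suppose that one of the following holds:*

*(i) $n\le3$;*

*(ii) $n_0\le1$;*

*(iii) $n_0=2$ and $H$ is separated.*

*Then $H$ has a complete linear model of dimension $2n+2$. This model separates every pair of states that is separated by any model, linear or not.*

No rank or nonresonance condition is imposed. The next theorem shows that the list (i)–(iii) cannot be extended in terms of $n$, $n_0$ and separatedness.

**Theorem 2.** *In each case below there is a $C^\infty$ system, with one mode and a constant vector field, that satisfies Assumptions 1 and 2 and has no complete model of any finite dimension:*

*(a) $n\ge4$ is arbitrary and $n_0=2$;*

*(b) $3\le n_0\le n-1$ are arbitrary, and the system is separated;*

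*(c) $n=7$, and the reset is a real polynomial map of degree five.*

**Corollary 1.** *Fix $n\ge2$ and $0\le n_0\le n-1$, and consider the systems with these values that satisfy Assumptions 1 and 2. All of them have complete linear models if and only if $n\le3$ or $n_0\le1$. All the separated ones do if and only if $n_0\le2$.*

We outline the mechanism. The elements of $\mathcal E$ map $\Sigma$ onto a quotient space, and the question is whether that space has finite dimension. The key fact is that paths in the quotient lift approximately to paths in $\Sigma$ after sufficiently many returns. A quotient of dimension three or more contains a drawing of the complete graph on five vertices in which non-adjacent edges are disjoint. Such a drawing cannot be lifted to a planar guard. When $n_0=1$, the order of points along the collapsing direction gives a similar obstruction. In the remaining cases there is enough room for successive mergers to build cubes of every dimension.

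**Remark 1.** The proof of Theorem 2 uses only that $E$ is continuous and takes equal values on merging states. It therefore applies to any continuous encoder into a finite-dimensional latent system whose time-$t$ maps are injective.

## V. Examples

Let $\Sigma\subset\mathbb R^d$ be a convex open neighborhood of $0$, and let $P:\Sigma\to\Sigma$ be a $C^\infty$ contraction fixing $0$. Consider
$$M=[0,1]\times\Sigma,\quad F=\partial/\partial x_0,\quad G=\{1\}\times\Sigma,\quad R(1,p)=(0,P(p)). \tag{2}$$
This system satisfies Assumptions 1 and 2 with $T\equiv1$. On the guard, $\hat g=g$, and $p,p'$ merge exactly when $P^kp=P^kp'$ for some $k$.

All our examples produce the space
$$X=\bigcup_{N\ge1}\big([0,1/N]^N\times\{0\}\big)\subset[0,1]^{\mathbb N}.$$
It is compact and contains cubes of every dimension. Each of its points has only finitely many nonzero coordinates. For a map $q$ into $X$, we write $q_i$ for its coordinates and $\ker q=\{(p,p'):q(p)=q(p')\}$.

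**Lemma 2.** *Suppose there are a compact set $C\subset\Sigma$ and a continuous surjection $q:C\to X$ such that:*

*(a) each $q_i$ is the restriction of an element of $\mathcal E$;*

*(b) each pair in $\ker q$ is a limit of merging pairs in $\Sigma$.*

*Then the system (2) has no complete model.*

**Example 1** ($n=4$, $n_0=2$). The reset is injective apart from one plane and a sequence of arcs, each of which it collapses to a point. Suitable preimages of the arcs accumulate on a Cantor set and identify it to $X$.

**Example 2** ($n=4$, $n_0=3$, separated). The reset is at most two-to-one outside $P^{-1}(0)$. On a Cantor set of binary sequences, it erases one digit at each return. Two sequences merge exactly when they describe the same point of $X$.

**Example 3** ($n=7$, polynomial). For $s\in\mathbb R$ and $x,y\in\mathbb R^2$, let
$$f(s,x,y)=\big(2s,\ x_2,\ 10(x_2^2-1)-(1-s)x_1,\ (1-s)y+\nu(x)\big), \tag{3}$$
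$$\nu(x)=\big(\mu,\ x_1(\mu^2+x_2^2)\big),\qquad \mu=(x_1-a)(x_1-a').$$
On a small ball in $\mathbb R\times\mathbb R^5$, take the homogeneous quintic map
$$P(r,z)=\big(r^5,\ r^5f(z/r)\big). \tag{4}$$
The map $f$ is injective off the hyperplane $s=1$. On that hyperplane it forgets $y$ and identifies the two points $x=(a,0)$ and $x=(a',0)$. For suitable real $a,a'$, the backward orbits of this one pair accumulate on a horseshoe in the pattern required by Lemma 2.

## VI. Conclusion

We determined the values of $n$ and $n_0$ for which every exponentially stable hybrid limit-cycling system has a complete finite-dimensional linear model. One zero multiplier is harmless in every dimension, while two can rule out all finite-dimensional complete models once $n\ge4$. The results concern continuous observables, and the examples are specially constructed, so we make no claim about generic resets. We do not claim that $2n+2$ is minimal. Whether polynomial examples exist for $4\le n\le6$ remains open.

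## Appendix: Proofs

### A. Preliminaries

We use the following facts about covering dimension [13, Ch. 1] and the van Kampen–Flores theorem [14, Sec. 5.1]. The spaces in (D1)–(D4) are separable and metric.

- **(D1)** A countable union of closed sets of dimension at most $D$ has dimension at most $D$.
- **(D2)** A space of dimension at most $D$ embeds into $[0,1]^{2D+1}$.
- **(D3)** For a continuous map $f:Y\to S$ of compact spaces, $\dim Y\le\dim S+\sup_s\dim f^{-1}(s)$.
- **(D4)** A compact space $Y$ with $D<\dim Y\le\infty$, $D\ge1$, contains a nondegenerate continuum $N$ that is not disconnected by any closed subset of dimension at most $D-1$ [13, Sec. 1.9].
- **(D5)** Every continuous map from the complete graph on five vertices to $\mathbb R^2$ sends some two non-adjacent edges to intersecting sets.

If $Y$ in (D4) is a continuous image of a cube, its connected open subsets are arcwise connected. Hence:

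- **(D4′)** For every closed $A\subset Y$ with $\dim A\le D-1$, any two points of $N\setminus A$ are joined by an arc in $Y\setminus A$.

We also use that a continuous function which is constant on the fibers of a proper map descends continuously to the closed image. All Tietze extensions are taken with the same bounds.

**Lemma 3** (Janos [10]). *Let $\Phi$ be a continuous injection of a compact metric space $Z$ into itself whose iterates converge uniformly to a point $z^*$. Then the continuous real functions with $g\circ\Phi=g/2$ separate the points of $Z$.*

*Proof.* Let $O$ be the union of $\{z^*\}$ with the forward and backward orbit of one point. Backward orbits are finite, so $O$ is closed. Also $\Phi^{-1}(O)=O$.

Given $p\notin O$, choose a continuous $\psi_0:Z\to[0,1]$ that equals $1$ at $p$ and vanishes on $O$ and near $z^*$. Inductively, let $\psi_{k+1}$ be a Tietze extension of the function equal to $\psi_k\circ\Phi^{-1}$ on $\Phi(Z)$ and to $0$ on $O$. Put $\psi_{-k}=\psi_0\circ\Phi^k$, which is zero for large $k$. Then
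$$g=\sum_{k\in\mathbb Z}2^{-k}\psi_k$$
is continuous, satisfies $g\circ\Phi=g/2$, vanishes on $O$, and has $g(p)\ge1$. This separates points on different orbits. Taking $O=\{z^*\}$ separates $p\neq z^*$ from $z^*$ and from the other points of its own orbit. ∎

The next lemma is a form of the standard foliation theorem (cf. [11]).

**Lemma 4.** *There are continuous coordinates $(s,v)\in\mathbb R^{d-n_0}\times\mathbb R^{n_0}$ centered at $x^*$, and a box $K=\{|s|\le r,\ |v|\le r\}$, with the following properties. The box is forward invariant, and $P^k\to x^*$ uniformly on it. The $s$-component of $P(s,v)$ is $B(s)$, where $B$ is continuous and injective.*

*Proof.* Choose a chart $(u,v)$ in which $\mathrm DP(0)=L_1\oplus L_0$, with $L_1$ invertible and $L_0$ nilpotent. Choose norms and $\mu\in(0,1)$ such that
$$\|L_1\|<1,\qquad \mu\|L_1^{-1}\|<1,\qquad \|L_0\|\le\mu/4,$$
and use the maximum norm on the product. After a cutoff outside a small neighborhood of $0$, we have $P=L_1\oplus L_0+Q$ on $\mathbb R^d$, where $Q(0)=0$ and $Q$ has an arbitrarily small Lipschitz constant $\epsilon$.

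Write $p\approx p'$ if the differences $\Delta_k=(a_k,b_k)=P^kp'-P^kp$ satisfy $\|\Delta\|:=\sup_k\mu^{-k}|\Delta_k|<\infty$. This is an equivalence relation, and $p\approx p'$ if and only if $Pp\approx Pp'$.

For given $p$ and $b_0=w$, such sequences are exactly the solutions of finite norm of
$$a_k=-\sum_{j\ge k}L_1^{k-j-1}Q^1_j,\qquad b_0=w,\qquad b_{k+1}=L_0b_k+Q^2_k,$$
where $(Q_k^1,Q_k^2)=Q(P^kp+\Delta_k)-Q(P^kp)$. For small $\epsilon$, the right-hand side is a $\frac12$-contraction in $\|\cdot\|$. So there is a unique solution, and it satisfies $\|\Delta\|\le2|w|$ and $|a_0|=O(\epsilon)|w|$. The first bound and uniqueness show that $p'$ depends continuously on $(p,w)$.

Each equivalence class is therefore a graph over $\mathbb R^{n_0}$. Let $(s(p),0)$ be the point of the class of $p$ with $v=0$. Then $p\mapsto(s(p),v(p))$ is a homeomorphism, and $P$ induces a continuous injection $B$ of the variable $s$. The change of coordinates alters norms by a factor $1+O(\epsilon)$. Hence $|P(s,v)|\le\kappa|(s,v)|$ for some $\kappa<1$, and any sufficiently small $r$ works. ∎

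Fix this box $K$, and write $K_s$ for its slice over $s$. A continuous solution of $g\circ P=g/2$ on $K$ extends uniquely to $\Sigma$ by $g=2^kg\circ P^k$. Lemma 3 thus has the following consequence.

**(†)** *Let $e$ map $K$ continuously onto a metric space, and suppose $e\circ P=\Phi\circ e$ with $\Phi$ continuous and injective. Then $\mathcal E$ separates every pair that $e$ separates.*

### B. Proof of Lemma 1

Let $(E,\Phi_t)$ be any model, and put $e(p)=\Phi_{\vartheta(p)}E(p)$ on $\Sigma$. Since $E(Pp)=\Phi_{T(p)}E(p)$, we have
$$e\circ P=\Phi_\tau\circ e,\qquad E(x)=\Phi_{-\theta(x)}\,e(h(x)). \tag{5}$$
If $e(p)\ne e(p')$, the same holds for all iterates of $p,p'$, and these eventually lie in $K$. By (†), $\mathcal E$ separates $p$ and $p'$.

(a) Suppose $\phi_{\mathrm i\omega}$ and all $\hat g$, $g\in\mathcal G$, agree at $x$ and $y$. After exchanging $x$ and $y$ if necessary, $\theta(x)=\theta(y)+j\tau$ for an integer $j\ge0$. Put $p=h(x)$ and $p'=P^jh(y)$. By (1), $g(p)=g(p')$ for all $g\in\mathcal G$, and hence for all $g\in\mathcal E$. Thus $e(p)=e(p')$, and (5) gives
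$$E(x)=\Phi_{-\theta(x)}e(p)=\Phi_{-\theta(x)}e(p')=E(y).$$

(b) The execution from $x$ arrives at $P^kh(x)$ at time
$$\theta(x)+k\tau-\vartheta(P^kh(x)). \tag{6}$$
Assume the condition on $\mathcal E$, and let all eigenfunctions agree at $x$ and $y$. With $p,p'$ as in (a), we get $P^kp=P^kp'$ for some $k$. By (6), both executions arrive there at the same time, so they merge.

Conversely, let $H$ be separated, and suppose $\mathcal E$ does not separate $p,p'\in\Sigma$. We may assume $t=\vartheta(p)-\vartheta(p')\ge0$. By (5), all models, and in particular all eigenfunctions, agree at $\varphi_t(p)$ and $p'$. These states therefore merge, so they arrive simultaneously at some point $P^ip=P^jp'$. Formula (6) forces $i=j$. ∎

### C. Proof of Theorem 1

Take a sequence in $\mathcal E$ that is dense for the supremum norm on $K$, and scale its $i$th term to be bounded by $2^{-i}$ on $K$. This gives a continuous map $\gamma_0:K\to\ell^2$. In the same way, Lemma 3 gives a continuous injection $\beta:\{|s|\le r\}\to\ell^2$ with $\beta\circ B=\beta/2$. Put
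$$\gamma(s,v)=(\beta(s),\gamma_0(s,v)),$$
and extend $\gamma$ to $\Sigma$ as above. Then $\gamma\circ P=\gamma/2$, and $\gamma$ separates exactly the pairs that $\mathcal E$ separates.

**Lemma 5.** *If $\dim\gamma(K')\le D<\infty$ for some compact neighborhood $K'$ of $x^*$, then some $2D+2$ elements of $\mathcal E$ separate every pair that $\mathcal E$ separates.*

*Proof.* For $y\ne0$, let $\varpi(y)=(y/\|y\|,\,e^{2\pi\mathrm i\log_2\|y\|})$. This map is invariant under doubling, and is injective on each shell $(3/2)^j\le\|y\|\le(3/2)^{j+1}$. So
$$\varpi(\gamma(\Sigma)\setminus\{0\})=\varpi(\gamma(K')\setminus\{0\})$$
is a countable union of compact sets of dimension at most $D$. By (D1) and (D2), it has an embedding $\iota$ into $[0,1]^{2D+1}$. Define
$$g=\|\gamma\|\cdot(1,\ \iota\circ\varpi\circ\gamma),$$
with $g=0$ where $\gamma=0$. The components of $g$ belong to $\mathcal E$, and $g$ determines $\gamma$. ∎

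By Lemmas 1(a) and 5, it suffices to prove $\dim\gamma(K')\le d$ for some $K'$. The model then consists of $\phi_{\mathrm i\omega}$ and $2d+2$ real eigenfunctions, so its real dimension is $2n+2$.

**Lemma 6** (Approximate lifting). *Let $p,p'\in K$, let $c\subset\gamma(K)$ be an arc containing $\gamma(p)$ and $\gamma(p')$, and let $\epsilon>0$. For all large $k$, there is a path in $K$ from $P^kp$ to $P^kp'$ along which $2^k\gamma$ stays within $\epsilon$ of $c$.*

*If $H$ is separated, $p,p'\in K_s$, and $c\subset\gamma(K_s)$, then the path can be taken in $K_{B^ks}$.*

*Proof.* Define
$$\delta_k(p,p')=2^k\inf_\alpha\operatorname{diam}\gamma(\alpha),$$
where $\alpha$ ranges over paths in $K$ from $P^kp$ to $P^kp'$. Each $\delta_k$ is a pseudometric. Applying $P$ to paths gives $\delta_{k+1}\le\delta_k$. Since $K$ is convex and $\gamma$ is uniformly continuous on it, $\delta_0$ is continuous. Hence $\delta=\lim_k\delta_k\le\delta_0$ is a continuous pseudometric, and
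$$\delta(Pp,Pp')=\delta(p,p')/2 .$$
Thus $P$ induces a continuous injection of the metric quotient of $(K,\delta)$. By (†),
$$\gamma(p)=\gamma(p')\ \Longrightarrow\ \delta(p,p')=0. \tag{7}$$
By compactness, there is $\eta>0$ such that $\|\gamma(p)-\gamma(p')\|<\eta$ implies $\delta(p,p')<\epsilon$.

Choose $p=p_0,\dots,p_l=p'$ in $K$ whose images lie on $c$, with consecutive images less than $\eta$ apart. For all large $k$, every $\delta_k(p_i,p_{i+1})$ is less than $\epsilon$. Concatenating the corresponding paths proves the first claim.

For the second claim, define $\delta_k$ on $K_s$ using only paths in the convex set $K_{B^ks}$. Monotonicity and continuity hold as before. Now (7) follows from Lemma 1(b), since points with equal $\gamma$ have a common iterate. The rest of the argument is unchanged. ∎

**Step 1: planar sets.** Suppose either that $d=2$ and $Y=\gamma(K)$, or that $n_0=2$, $H$ is separated and $Y=\gamma(K_s)$. We show that $\dim Y\le2$.

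Otherwise, take $N$ from (D4) with $D=2$, and choose five distinct points $y_1,\dots,y_5\in N$. We choose arcs $c_{ij}\subset Y$ from $y_i$ to $y_j$, one at a time. The arc $c_{ij}$ must avoid the other three points and all earlier arcs whose indices are disjoint from $\{i,j\}$. The set to be avoided is closed, has dimension at most one, and contains neither $y_i$ nor $y_j$. So (D4′) supplies the arc.

Fix a preimage of each $y_i$ in $K$, or in $K_s$, respectively. Let $\epsilon$ be less than half the distance between any two arcs with disjoint indices. Lift all ten arcs by Lemma 6, with a common $k$. This maps the complete graph on five vertices into the planar set $K$ or $K_{B^ks}$, with non-adjacent edges disjoint, contradicting (D5).

**Step 2: one zero multiplier.** Let $n_0=1$ and $|s_0|\le r/2$. We show that $\dim\gamma(K_{s_0})\le1$.

Otherwise, (D4′) gives three distinct points $y_i=\gamma(s_0,v_i)$ and three arcs $c_i\subset\gamma(K_{s_0})$, where $c_i$ avoids $y_i$ and joins the other two points. Put $3\eta=\min_i\operatorname{dist}(y_i,c_i)$. Choose a closed ball $S_0\subset\{|s|\le r\}$ centered at $s_0$ on which $\|\gamma(s,v_i)-y_i\|<\eta$ for $i=1,2,3$. Choose $0<\epsilon<\eta$ such that
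$$\epsilon<\|\beta(s)-\beta(s_0)\|\quad\text{for all }s\in\partial S_0 . \tag{8}$$
(If $d=1$, then $S_0$ is a point and (8) is void.) Lift the three arcs by Lemma 6, with a common $k$.

The points $P^k(s_0,v_i)$ are distinct and lie on the segment $K_{B^ks_0}$. Let $i$ index the middle one, and let $\alpha$ be the lift of $c_i$. Over $B^ks$, the first component of $2^k\gamma$ is $\beta(s)$. So (8) shows that the $s$-coordinate of $\alpha$ never meets $B^k(\partial S_0)$. By invariance of domain, that set contains the boundary of $B^k(S_0)$. Hence $\alpha$ stays over $B^k(S_0)$.

The set $P^k(S_0\times\{v_i\})$ is the graph of a continuous real function on $B^k(S_0)$. The endpoints of $\alpha$ lie on opposite sides of this graph, so $\alpha$ meets it. At a meeting point, $2^k\gamma$ is within $\eta$ of $y_i$ and within $\epsilon$ of $c_i$. This contradicts the choice of $\eta$.

**Step 3: conclusion.** For $n=3$, Step 1 gives $\dim\gamma(K)\le d$. The case $n=2$ is contained in (ii).

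In cases (ii) and (iii), put $K'=K\cap\{|s|\le r/2\}$. The map $\gamma(s,v)\mapsto s$ is well defined and continuous on $\gamma(K')$, because $\beta$ is an embedding. Its fibers $\gamma(K_s)$ have dimension at most $n_0$. This is trivial for $n_0=0$, and follows from Step 2 or Step 1 for $n_0=1$ or $2$. By (D3), $\dim\gamma(K')\le(d-n_0)+n_0=d$. ∎

### D. Proof of Lemma 2

A model $E$ takes equal values on merging pairs. By continuity and (b), it takes equal values on pairs in $\ker q$. Since $C$ is compact, $E|_C=\bar E\circ q$ for a continuous $\bar E:X\to\mathbb R^m$. If $E$ is complete, then (a) makes $\bar E$ injective. This is impossible, since $X$ contains a cube of dimension $m+1$. ∎

### E. Proof of Theorem 2

It suffices to construct Examples 1–3. The other values of $(n,n_0)$ in (a) and (b) are obtained by taking the product of $P$ with a diagonal linear map whose entries are $1/2$ or $0$. The hypotheses of Lemma 2 persist with $C\times\{0\}$. Separatedness also persists, by Lemma 1(b), since each added coordinate with multiplier $1/2$ belongs to $\mathcal E$.

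#### Example 1

*Collapsing maps.* Let $q$ be a continuous surjection from the Cantor set in $[0,1]$ onto $X$. Choose $(a_k,b_k)\in\ker q$, $k\ge0$, so that every tail of this sequence is dense in $\ker q$. Let $I=[1,5/4]$, and choose a strictly monotone sequence $u_k\to u_\infty$, with all these points in the interior of $I$. Define arcs
$$A_k=\{(u_k,\ x,\ k(x-a_k)(x-b_k)):0\le x\le1\}\subset\mathbb R^3 .$$

Let $\zeta$ be a smooth nondecreasing surjection of $\mathbb R$ that vanishes on $[0,1]$ and is strictly increasing elsewhere. In the coordinates $(u,x,y')$, where $y'=y-k(x-a_k)(x-b_k)$, let $f_k$ fix $u$ and $y'$ and send
$$x\mapsto(1-\eta_k)x+\eta_k\zeta(x).$$
Here $\eta_k(u,y')\in[0,1]$ is a smooth bump function that equals $1$ only at $(u_k,0)$. Its support is confined to a small $u$-interval in the interior of $I$, and these intervals are chosen pairwise disjoint.

Each $f_k$ is a smooth proper surjection whose only nontrivial fiber is $A_k$. Write $f_k(u,w)=(u,f_{k,u}(w))$, where $w=(x,y)$.

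*The reset.* Choose a smooth $\chi\ge0$, supported in $(5/8,2)$, with $\sum_{k\in\mathbb Z}\chi(2^ku)=1$ for $u>0$. Then $\chi=1$ on $I$. On $\Sigma=\{|s|<5/4,\ |w|<2\}$, put
$$P(s,w)=\Big(s/2,\ \sum_{k\ge0}\epsilon_{k+1}\,\chi(2^k|s|)\,f_{k,2^ks}(w/\epsilon_k)\Big).$$
Here $\epsilon_0=1$. Each $\epsilon_{k+1}>0$ is chosen so small that the $k$th term and its derivatives up to order $k+1$ have norm at most $2^{-k-2}$ on $\Sigma$. Then $P$ is a $C^\infty$ contraction of $\Sigma$, and $\mathrm DP(0)=\operatorname{diag}(1/2,0,0)$. For $u\in I$,
$$P(2^{-k}u,\ \epsilon_kw)=\big(2^{-k-1}u,\ \epsilon_{k+1}f_{k,u}(w)\big). \tag{9}$$
For every other $s\ne0$, the map $P$ multiplies $w$ by a positive number.

Identify the Cantor set with $C=\{(u_\infty,x,0)\}$. By (9), the points $(u_k,a_k,0)$ and $(u_k,b_k,0)$ merge after $k+1$ returns. This proves condition (b) of Lemma 2.

*Eigenfunctions.* Extend a coordinate $q_i$ to a continuous $\bar q_i:\mathbb R\to[0,1]$. Define $\psi_0=\bar q_i(x)$ on the plane $u=u_\infty$, and $\psi_0=q_i(a_k)=q_i(b_k)$ on $A_k$. The union of these sets is closed. On it $\psi_0$ is continuous, because at points of $A_k$ with bounded $y$, the coordinate $x$ is within $O(k^{-1/2})$ of $a_k$ or $b_k$. Extend $\psi_0$ to $\mathbb R^3$.

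The composite $f_{k-1}\circ\cdots\circ f_0$ is a proper surjection with nontrivial fibers $A_0,\dots,A_{k-1}$. So $\psi_0$ descends to continuous functions $\psi_k:\mathbb R^3\to[0,1]$ with $\psi_{k+1}\circ f_k=\psi_k$. Let $\chi_0$ be continuous and supported in the interior of $I$, with $\chi_0(u_\infty)=1$. The series
$$g(s,w)=\sum_{k\ge0}2^{-k}\chi_0(2^ks)\,\psi_k(2^ks,\ w/\epsilon_k)$$
converges uniformly. By (9), $g\in\mathcal E$, and $g=q_i$ on $C$. This proves condition (a) of Lemma 2, and hence Theorem 2(a).

#### Example 2

*Coding.* Choose indices $i_j$ and pairwise distinct numbers $c_j\in(0,1)$, $j\ge0$, such that $\{c_j:i_j=i\}$ is dense in $[0,1]$ for every $i$. Let $\Omega_k$ be the set of binary sequences $(e_j)_{j\ge k}$ for which some $\xi\in X$ satisfies
$$\xi_{i_j}\le c_j\ \text{ if }e_j=0,\qquad \xi_{i_j}\ge c_j\ \text{ if }e_j=1 .$$
The set $\Omega_k$ is compact. By density, $\xi$ is determined by the sequence, and this defines a continuous surjection $q^{(k)}:\Omega_k\to X$. Erasing the first digit maps $\Omega_k$ onto $\Omega_{k+1}$ and preserves $\xi$.

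Two sequences with the same $\xi$ can differ only where $\xi_{i_j}=c_j$. This happens for finitely many $j$, since $\xi$ has finitely many nonzero coordinates and the $c_j$ are distinct. So the two sequences become equal after finitely many erasures.

We embed $\Omega_k$ as a set $C_k\subset[0,1/2]$ by $e\mapsto\sum_{j\ge k}\epsilon_{k,j}e_j$, where $\epsilon_{k,k}\le1/3$ and $0<\epsilon_{k,j+1}\le\epsilon_{k,j}/3$. The weights are chosen inductively in $k$. Given $C_k$, extend each digit $e_j$ to a smooth compactly supported $\chi_j:\mathbb R\to[0,1]$. Then take the $\epsilon_{k+1,j}$ so small that
$$a_k=\sum_{j>k}\epsilon_{k+1,j}\chi_j$$
is $C^\infty$. We have $0\le a_k\le1/2$, and $a_k:C_k\to C_{k+1}$ is the erasure map.

*The reset.* Let $b(y)=\exp(-y^2/(1-y^2))$ for $|y|<1$, and $b(y)=0$ otherwise. Choose a smooth $\alpha_k:\mathbb R\to[0,1]$ that is positive exactly on $(-1,1)$ and equals $1$ exactly on $C_k$. On $W=(-1,1)^2\times(0,2)$, define
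$$\rho_k=\alpha_k(x)\,b(y)\,b(r-1),\qquad f_k(x,y,r)=\big(a_k(x)+y/2,\ (1-\rho_k)x,\ \rho_k\big).$$
Then $f_k$ is a proper map into $V=W\cap\{r\le1\}$.

Put $\hat C_k=\{\rho_k=1\}=C_k\times\{0\}\times\{1\}$. On this set, $f_k$ is the erasure map onto $\hat C_{k+1}$. The set $V\setminus\hat C_k$ is mapped injectively into $\{r<1\}$. Indeed, the image determines in turn $\rho_k$, $x$, $y$, $b(r-1)$, and $r\le1$.

The maps $\Pi_k(x,y,r)=r_k\,r\,(3k+x,\ y,\ 1)$, with $r_k>0$, send $W$ to pairwise disjoint open sets $W_k\subset\Sigma=\mathbb R^3$. Define
$$P=\Pi_{k+1}\circ f_k\circ\Pi_k^{-1}\ \text{ on }W_k,\qquad P=0\ \text{ elsewhere}.$$
The $k$th piece contains the factor $r_{k+1}\rho_k$. Its extension by zero is $C^\infty$, including at the origin, where the flatness of $b(r-1)$ at $r=0$ absorbs all negative powers of $r$. Take $r_0=1$, and take $r_{k+1}$ so small that this piece and its derivatives up to order $k+1$ have norm at most $2^{-k-2}$. Then $P$ is a $C^\infty$ contraction with $\mathrm DP(0)=0$.

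*Eigenfunctions.* Let $\mathcal A_k$ be the set of continuous $\psi:V\to[0,1]$ that vanish at infinity and whose restriction to $\hat C_k$ is a function of $q^{(k)}$. Composition with $f_k|_V$ maps $\mathcal A_{k+1}$ into $\mathcal A_k$. It is also onto. Indeed, each $\psi\in\mathcal A_k$ is constant on the fibers of $f_k|_V$, so it descends to the closed set $f_k(V)\supset\hat C_{k+1}$. It then extends by Tietze's theorem on the one-point compactification of $V$.

Thus any element of any $\mathcal A_l$ belongs to a sequence $\psi_k\in\mathcal A_k$, $k\ge0$, with $\psi_{k+1}\circ f_k=\psi_k$ on $V$. Define
$$g=2^{-k}\,\psi_{k+1}\circ f_k\circ\Pi_k^{-1}\ \text{ on }W_k,\qquad g=0\ \text{ elsewhere}.$$
Each piece vanishes at infinity in $W_k$, so $g$ is continuous. On $\Pi_k(V)$ it equals $2^{-k}\psi_k\circ\Pi_k^{-1}$. Hence $g\in\mathcal E$.

Both conditions of Lemma 2 now hold for $C=\Pi_0(\hat C_0)$ and $q=q^{(0)}$. For (a), take $\psi_0$ extending $q_i$. For (b), the pairs in $\ker q$ themselves merge.

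*Separatedness.* We verify the condition of Lemma 1(b) in three cases.

1. Let $p,p'\in W_k$. The set $\mathcal A_{k+1}$ separates all pairs of distinct points of $V$, except the pairs in $\hat C_{k+1}$ with equal $q^{(k+1)}$, and those pairs merge. So $p,p'$ either merge or are separated by $\mathcal E$.
2. Let $p\in W_j$ and $p'\in W_k$ with $j<k$. Choose $\psi_{k+1}$ equal to $1$ on $\hat C_{k+1}$ and at the points of $V$ representing the iterates of $p,p'$ in $W_{k+1}$. Then $g(p)=2^{-j}\ne2^{-k}=g(p')$.
3. The same choice separates a point of $W_j$ from all points outside $\bigcup_kW_k$. The latter points all merge at $0$.

This proves Theorem 2(b).

**Remark 2.** Replace $X$ by $[0,1]^N$ in this example. Then $\gamma(\Sigma)$ is a countable union of copies of $[0,1]^N$ and of compact subsets of $\mathbb R^3$. By (D1) and Lemmas 5 and 1(a), a complete linear model exists. By the proof of Lemma 2, its dimension is at least $N$. So for $n=4$ the minimal dimension is unbounded even among systems for which it is finite.

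#### Example 3

The map (4) is a homogeneous polynomial of degree five. It is therefore a contraction of a ball $\Sigma$ about $0$ of sufficiently small radius less than one. Let $\bar f(s,x)$ denote the first three components of (3). They do not depend on $a,a'$.

*Backward orbits.* Given signs $e_i=\pm1$ for $i\le0$, consider
$$\xi_i=e_i\sqrt{1+\big(\xi_{i+1}+(1-2^{i-1})\xi_{i-1}\big)/10}\quad(i\le0),\qquad\xi_1=0. \tag{10}$$
The right-hand side is a contraction of the set of sequences with $|\xi_i|\le2$, so there is a unique solution in that set. The points $p_j=(2^{-j},\xi_{-j},\xi_{1-j})$ satisfy $\bar f(p_{j+1})=p_j$, and $p_0=(1,\xi_0,0)$.

For $c\in\Lambda=\{\pm1\}^{\mathbb Z}$, solve the two-sided version of (10), with $1-2^{i-1}$ replaced by $1$. Put $\kappa(c)=(0,\xi_0,\xi_1)$. The map $\kappa$ is injective, because two consecutive terms determine the whole sequence. Compactness and uniqueness show that $\kappa$ is continuous. They also show that $p_j\to\kappa(c)$ along any sequence $j\to\infty$ on which the shifts $(e_{i-j})_i$ converge to $c$.

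*Choice of $a,a'$.* Let $\Lambda_0\subset\Lambda$ consist of the sequences in which the word $++$ occurs at positions $(0,1)$ and nowhere else. It is a Cantor set, so there is a continuous surjection $q:\Lambda_0\to X$. Choose $(c^l,c'^l)\in\ker q$, $l\ge1$, with every tail dense in $\ker q$.

Form $e$ by writing the blocks $c^l_{-l}\cdots c^l_l$, for $l=1,2,\dots$, from right to left, separated by single minus signs. Form $e'$ from the $c'^l$ in the same way. In both sequences, $++$ occurs exactly at the centers of the blocks. Therefore:

1. Every pair in $\ker q$ is a limit of simultaneous shifts of $(e,e')$.
2. Every such limit either lies in $\ker q$, or has $++$ at positions $(0,1)$ in neither sequence.

Let $p_j,p_j'$ be the backward orbits given by $e,e'$, and define $a,a'$ by $p_0=(1,a,0)$ and $p_0'=(1,a',0)$.

The map $x\mapsto(x_2,\nu(x))$ is proper. It determines $x_1$ unless $\mu=x_2=0$, so it identifies only $(a,0)$ and $(a',0)$. Consequently, on the hyperplane $s=2^{-j}$, the iterate $f^{j+1}$ is independent of $y$, is proper as a function of $x$, and identifies only $p_j$ and $p_j'$.

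Choose $r_0>0$ so small that $r_0(1,p,0)\in\Sigma$ for all $p\in[0,1]\times[-2,2]^2$. Identify $\Lambda_0$ with $C=\{r_0(1,\kappa(c),0):c\in\Lambda_0\}$. The points $r_0(1,p_j,0)$ and $r_0(1,p_j',0)$ merge, so property 1 gives condition (b) of Lemma 2.

*Eigenfunctions.* Extend a coordinate $q_i$ to a continuous function $\Lambda\to[0,1]$ that vanishes off the clopen set of sequences with $++$ at $(0,1)$. Transfer it by $\kappa$, and extend it to a continuous $\varrho:\mathbb R^3\to[0,1]$. By property 2, $\varrho(p_j)-\varrho(p_j')\to0$.

Restrict $\varrho$ to the compact set $\kappa(\Lambda)\cup\{p_j,p_j':j\ge0\}$, and change its value at each $p_j'$ to $\varrho(p_j)$. The result is still continuous. After extending again, we may assume $\varrho(p_j)=\varrho(p_j')$ for all $j$.

Regard $\varrho$ as a function on $\mathbb R^5$ independent of $y$. By the description of $f^{j+1}$ above, there are continuous $\Theta_j:\mathbb R^5\to[0,1]$ with $\Theta_j\circ f^{j+1}=\varrho$ on $s=2^{-j}$. Put
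$$\psi_0=\varrho+\sum_{j\ge0}\chi_j(s)\,\big(\Theta_j\circ f^{j+1}-\varrho\big).$$
The continuous cutoffs $\chi_j\in[0,1]$ equal $1$ near $2^{-j}$ and have disjoint supports in $s>0$. We take the supports so small that the $j$th term has modulus at most $2^{-j}$ on $\{|(x,y)|\le j\}$. Then $\psi_0:\mathbb R^5\to[0,1]$ is continuous, and it equals $\varrho$ on $s=0$.

The map $f$ is a homeomorphism from $\{s\ne1\}$ onto $\{s\ne2\}$. For $k\ge1$, the function $\psi_k=\psi_0\circ f^{-k}$ is thus defined off the hyperplanes $s=2^{k-j}$, $0\le j<k$. Near such a hyperplane it coincides with $\Theta_j\circ f^{-(k-j-1)}$, which is continuous across it. So $\psi_k$ extends continuously to $\mathbb R^5$. With $\psi_{-k}=\psi_0\circ f^k$, we obtain $\psi_{k+1}\circ f=\psi_k$ for all $k\in\mathbb Z$, first on a dense set and then everywhere.

Finally, let $\ell(r)=\log_5(\log|r|/\log r_0)$, so that $\ell(r^5)=\ell(r)+1$. Let $\chi$ be continuous and supported in $(-1/2,1/2)$, with $\chi(0)=1$. Define
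$$g(r,z)=\sum_{k\in\mathbb Z}2^{-k}\chi(\ell(r)-k)\,\psi_k(z/r)\quad(r\ne0),\qquad g(0,z)=0 .$$
This function is continuous, since $0\le\psi_k\le1$ and $\ell(r)\to\infty$ as $r\to0$. By (4), $g\circ P=g/2$, and $g=q_i$ on $C$. This proves condition (a) of Lemma 2, and hence Theorem 2(c). ∎
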